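# Sharp Thresholds for Hilbert Space Approximations in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert space method of Solin and Särkkä replaces a Gaussian process by an expansion in $m$ Laplace eigenfunctions of a domain containing the data. This paper determines when $n$ noisy observations can detect the replacement, for the squared exponential covariance function with length-scale $\ell$ and inputs in a fixed bounded subset of $\mathbb R^d$. With $N\sim\log n/\log\log n$, the total variation distance between the two models tends to zero if the boundary lies beyond $\ell\sqrt N$ and the frequencies reach beyond $2\sqrt N/\ell$. It tends to one if either falls short by a constant factor. The resulting rank is smaller by a factor of order $(\log\log n)^d$ than the rank obtained from uniform error bounds. Over all admissible domains and all selections of eigenfunctions, the smallest sufficient rank is asymptotically the optimal one times the volume ratio of a cylinder to its inscribed ball in $\mathbb R^{d+1}$. This ratio grows like $\sqrt{2d/\pi}$, whereas the usual tensor basis costs a factor $(4/\pi)^d\,d!$. In one dimension we also resolve the transition: the log-determinant error converges to the logarithm of a product of two Tracy–Widom distribution functions.

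**Keywords:** Gaussian process regression · Laplace operator · reduced-rank approximation · total variation · Tracy–Widom distribution

## 1 Introduction

In Gaussian process (GP) regression (Rasmussen and Williams 2006) the data are modeled as

$$f\sim\mathcal{GP}(0,k(x,x')),\qquad y_i=f(x_i)+\varepsilon_i, \tag{1}$$

with independent errors $\varepsilon_i\sim\mathcal N(0,\sigma_{\mathrm n}^2)$, $i=1,\dots,n$. Exact inference takes $\mathcal O(n^3)$ operations, and so $k$ is often replaced by a covariance function of rank $m\ll n$.

Solin and Särkkä (2020) construct such a replacement from the Dirichlet eigenfunctions of the Laplace operator on a domain $\Omega$. The user has to choose the size of $\Omega$, its shape, and the eigenfunctions to keep. The existing theory guides these choices through the uniform error in the covariance function on a box, for which exponential bounds are now known (Zhu and Li 2026; see also Barnett et al. 2024).

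Here we ask instead for which choices the data can tell that an approximation was made. If they cannot, then the marginal likelihood and the predictive distribution are asymptotically exact. For the squared exponential covariance function we give matching necessary and sufficient conditions, with sharp constants, in every dimension and on general domains. The uniform error turns out to be a poor guide: the models can be indistinguishable while this error is larger than every negative power of $n$. The answer also gives the exact price, in rank, of using Laplace eigenfunctions in place of the best possible basis.

Section 2 sets up the comparison and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 discusses their scope. The proofs of the theorems are in the appendix.

## 2 Comparing the Exact and Approximate Models

In this section we fix the assumptions, define the distance between the models, and introduce the coordinates used in the analysis.

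### 2.1 The Model and Its Approximation

The covariance function and its spectral density are

$$k(x,x')=\sigma^2e^{-|x-x'|^2/(2\ell^2)},\qquad S(\omega)=\sigma^2(2\pi\ell^2)^{d/2}e^{-\ell^2\omega^2/2}.$$

We write $B_r(z)$ for the open ball of radius $r$ about $z$, and $B_r=B_r(0)$. The inputs are independent, with a density $w$ on $B_R$ that is bounded away from zero near the origin. The quantities $d,\sigma,\ell,R,w$ and $\sigma_{\mathrm n}>0$ stay fixed as $n\to\infty$.

The domain $\Omega\supset B_R$ is bounded and open, and may depend on $n$. We assume that it is *admissible*: for some $c_0>0$ independent of $n$,

$$\operatorname{vol}(B_r(z)\setminus\Omega)\ge c_0r^d\qquad\text{for all }z\in\partial\Omega,\ 0<r\le\ell. \tag{2}$$

This covers all convex domains and all enlargements of a fixed Lipschitz domain by dilation.

Let $-\nabla^2\phi_j=\omega_j^2\phi_j$ be the orthonormal Dirichlet eigenfunctions of $\Omega$, with $0<\omega_1\le\omega_2\le\cdots$. For a set $\mathcal J$ of $m$ indices, the approximation is

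$$\tilde k(x,x')=\sum_{j\in\mathcal J}S(\omega_j)\,\phi_j(x)\,\phi_j(x'). \tag{3}$$

Its *boundary distance* is $L=\operatorname{dist}(0,\partial\Omega)$ and its *cutoff* is $\Lambda=\max_{j\in\mathcal J}\omega_j$.

### 2.2 The Distance and the Critical Scales

Let $D_n$ be the total variation distance between the laws of $(x_i,y_i)_{i\le n}$ under (1) with $k$ and with $\tilde k$. If $D_n\to0$, no test separates the models asymptotically better than guessing. If $D_n\to1$, some test separates them with vanishing error.

Let $\mathbf Q=\mathbf K+\sigma_{\mathrm n}^2\mathbf I$, where $\mathbf K_{ij}=k(x_i,x_j)$. The negative log marginal likelihood is

$$\mathcal L=\tfrac12\log\det\mathbf Q+\tfrac12\mathbf y^{\mathsf T}\mathbf Q^{-1}\mathbf y+\tfrac n2\log2\pi.$$

Define $\tilde{\mathbf K},\tilde{\mathbf Q},\tilde{\mathcal L}$ in the same way from $\tilde k$. With the expectation taken under the exact model,

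$$D_n=\tfrac12\mathbb E\,|1-e^{\mathcal L-\tilde{\mathcal L}}|=\mathbb E\,(1-e^{\mathcal L-\tilde{\mathcal L}})_+. \tag{4}$$

Let $N$ be the largest integer such that

$$\frac{n\sigma^2}{\sigma_{\mathrm n}^2}\,\frac{(R/2\ell)^{2N}}{N!}\ge1.$$

Then $N\sim\log n/\log\log n$. The critical scales are

$$L_*=\ell\sqrt N,\qquad\Lambda_*=2\sqrt N/\ell,\qquad m_*=N^d/d!.$$

### 2.3 Hermite Point of View

Here and in the appendix we rescale so that $\sigma=1$ and $\ell=\sqrt2$. Then $L_*=\Lambda_*=\sqrt{2N}$.

Let $h_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite functions. They satisfy $\mathcal Hh_\alpha=(2|\alpha|+d)h_\alpha$, where $\mathcal H=-\nabla^2+|u|^2$. Their generating function is

$$g_x(u)=\pi^{-d/4}e^{-|u-x|^2/2}=\sum_\alpha e_\alpha(x)h_\alpha(u),\qquad e_\alpha(x)=\frac{e^{-|x|^2/4}\,x^\alpha}{\sqrt{2^{|\alpha|}\alpha!}}. \tag{5}$$

Hence $k(x,x')=\langle g_x,g_{x'}\rangle=\sum_\alpha e_\alpha(x)e_\alpha(x')$.

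A function analytic near the origin has a unique local expansion $f=\sum_\alpha\xi_\alpha(f)e_\alpha$. We write $f_M$ for the sum over $|\alpha|\le M$. Under the exact model the $\xi_\alpha$ are independent standard Gaussians. Under (3) their covariances are

$$G_{\alpha\beta}=\sum_{j\in\mathcal J}S(\omega_j)\,\xi_\alpha(\phi_j)\,\xi_\beta(\phi_j).$$

Let $G_M$ be the block with $|\alpha|,|\beta|\le M$, viewed as an operator on $V_M=\operatorname{span}\{h_\alpha:|\alpha|\le M\}$. Let $P_M$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $V_M$, and $\Pi$ the one onto the span of the retained eigenfunctions, extended by zero.

The proofs rest on two facts. The data reveal the $\xi_\alpha$ up to degree about $N$, and on a large enough domain $G_M$ is close to $P_M\Pi P_M$. The retained eigenfunctions must therefore nearly span $V_N$. In position and frequency, this space occupies the ball $|x|^2+|\omega|^2\le2N$ of $\mathbb R^{2d}$, which extends far beyond the inputs.

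## 3 Threshold Analysis

In this section we first describe the transition on an interval. We then locate it on general domains, and finally minimize the rank.

### 3.1 The Univariate Case

Let $\mathcal A_s$ be the trace class operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(a+b+s)$. The GOE and GUE Tracy–Widom distribution functions are

$$F_1(s)=\det(I-\mathcal A_s),\qquad F_2(s)=\det(I-\mathcal A_s^2)$$

(Ferrari and Spohn 2005; Tracy and Widom 1994). Up to a shift, $\mathcal A_s$ is the compression to $(s/2,\infty)$ of the unitary involution with kernel $\operatorname{Ai}(a+b)$. Since $F_2(s)>0$, it follows that $\|\mathcal A_s\|<1$. The following theorem is proved in Appendix A.2.

**Theorem 1.** *Let $d=1$ and let $w$ be bounded away from zero on $(-R,R)$. Take $\Omega=(-L,L)$ and $\mathcal J=\{1,\dots,m\}$, so that $\Lambda=\pi m/(2L)$. Suppose that, for some $s,t\in\mathbb R$,*

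$$2N^{2/3}(L/L_*-1)\to s,\qquad 2N^{2/3}(\Lambda/\Lambda_*-1)\to t.$$

*Then, in probability,*

$$\tfrac12\log\det\tilde{\mathbf Q}-\tfrac12\log\det\mathbf Q\ \to\ \log\big[F_1(2^{2/3}s)\,F_2(t)\big].$$

*Under the exact model, $\tilde{\mathcal L}-\mathcal L$ converges in distribution to*

$$W=\log\big[F_1(2^{2/3}s)\,F_2(t)\big]+\sum_i\frac{\beta_i}{1-\beta_i}\,\mathsf E_i,$$

*where the $\beta_i$ are the eigenvalues of $\mathcal A_{2^{2/3}s}\oplus\mathcal A_t^2$ and the $\mathsf E_i$ are independent unit exponentials. Moreover, $D_n\to\mathbb E(1-e^{-W})_+\in(0,1)$.*

**Remark 2.** The boundary produces the GOE factor and the truncation produces the GUE factor. The rank is

$$m=\tfrac4\pi N+\tfrac2\pi(s+t+o(1))N^{1/3},$$

so the transition takes place over order $N^{1/3}$ basis functions.

### 3.2 General Domains

The location of the transition depends on neither the dimension nor the shape of the domain. The proof is in Appendix A.3.

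**Theorem 3.** *Let $d\ge1$, let $\Omega$ be admissible, and let $\mathcal J=\{1,\dots,m\}$.*

1. *If $\liminf\min(L/L_*,\Lambda/\Lambda_*)>1$, then $D_n\to0$.*
2. *If $\limsup\min(L/L_*,\Lambda/\Lambda_*)<1$, then $D_n\to1$.*

**Corollary 4.** *In case 1, under the exact model, $\tilde{\mathcal L}-\mathcal L\to0$ in probability. The expected total variation distance between the two joint predictive distributions of up to $n$ further noisy observations in $B_R$ also tends to zero.*

*Proof.* The first claim follows from (4). The proof of case 1 applies to any $2n$ inputs in $B_R$ (Lemma 9). The expected distance between two conditional laws is at most twice the distance between the joint laws, which gives the second claim. ∎

**Remark 5.** The untruncated series (3) is a multiple of the Dirichlet heat kernel. For convex $\Omega$, comparison with a half-space therefore gives

$$k(0,0)-\tilde k(0,0)\ge\sigma^2e^{-2L^2/\ell^2}.$$

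When $L=\mathcal O(L_*)$ the right side is $n^{-o(1)}$. Thus Corollary 4 holds far outside the regime $n\sup|k-\tilde k|\to0$.

### 3.3 The Smallest Sufficient Rank

We say that a class of approximations has *overhead* $A$ if two conditions hold for every $\epsilon>0$. Some sequence in the class with $m\le(A+\epsilon)m_*$ has $D_n\to0$, and every sequence with $m\le(A-\epsilon)m_*$ has $D_n\to1$. Let $\mathsf v_d$ be the volume of the unit ball in $\mathbb R^d$. The next theorem is proved in Appendix A.4.

**Theorem 6.** *The overheads are as follows.*

| Class | Overhead | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| (a) Any covariance function of rank $m$ | $1$ | 1 | 1 | 1 |
| (b) Any admissible $\Omega$, any $\mathcal J$ | $2\mathsf v_d/\mathsf v_{d+1}$ | 1.27 | 1.5 | 1.70 |
| (c) Any admissible $\Omega$, $\mathcal J=\{1,\dots,m\}$ | $d!/\Gamma(d/2+1)^2$ | 1.27 | 2 | 3.40 |
| (d) A box, products of sines with indices $j_i\le m_i$ | $(4/\pi)^d\,d!$ | 1.27 | 3.24 | 12.38 |

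Balls attain the overheads in (b) and (c). In (b) one keeps, up to small margins, the eigenfunctions whose frequency $\omega$ and spherical harmonic degree $q$ satisfy

$$(\omega/\Lambda_*)^2+\big(q/(\omega L_*)\big)^2\le1.$$

## 4 Relationship to Earlier Results

In this section we compare the theorems with existing guarantees and identify the ideas taken from other work.

### 4.1 Error Bounds for Reduced-Rank Methods

Solin and Särkkä (2020) bound the uniform error on boxes and leave other domains open. Riutort-Mayol et al. (2023) calibrate $L$ and $m$ empirically. Zhu and Li (2026) prove exponential uniform bounds on boxes, and Barnett et al. (2024) do so for equispaced Fourier grids. To reach an error of order $1/n$, these bounds need $L$ and $\Lambda$ of order $\sqrt{\log n}$, and hence a rank of order $(\log n)^d$. Theorems 3 and 6 lower this order and show that no further reduction is possible, even in the constant.

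The total variation criterion was used for GP samplers by Stephenson et al. (2022). Daskalakis et al. (2022) bound the Kullback–Leibler divergence for random Fourier and Mercer features. Burt et al. (2020) show that $\mathcal O((\log n)^d)$ inducing points suffice for variational inference.

The scale $\log n/\log\log n$ reflects known eigenvalue decay (Widom 1964), and it also governs parameter estimation (Qaqish et al. 2026). Part (a) of Theorem 6 is included as the benchmark for the other parts. The features $e_\alpha$ are the Taylor features of Cotter et al. (2011). The Chebyshev change of basis in Lemma 11 follows an idea of Fornberg et al. (2011).

### 4.2 Phase Space and Random Matrices

The efficiency $\pi/4$ of a Fourier grid for the harmonic oscillator is a familiar phase-space rule in quantum dynamics (Kosloff 1988). Counting states by wave packets is also standard (Lieb and Loss 2001, Ch. 12). Our contribution is to show that such a count governs regression, and to optimize it over domains and selections.

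For $d=1$, without noise or truncation, the formula of Karlin and McGregor (1959) identifies $\det\tilde{\mathbf K}/\det\mathbf K$ with the probability that non-intersecting Brownian bridges stay in $\Omega$. For bridges starting and ending at the origin and a single wall, Nguyen and Remenik (2017) express this probability through a reflection acting on Hermite functions. Its limit $F_1(2^{2/3}s)$ goes back to Johansson (2003). The individual Airy limits in Appendix A.2 are thus known. What is new in Theorem 1 is the reduction of the noisy regression likelihood to these operators, and the joint limit of boundary and truncation effects.

## 5 Conclusion and Discussion

We have found the boundary distance and the cutoff at which the Hilbert space approximation becomes undetectable. The Laplace basis is optimal up to a constant factor. That factor grows faster than exponentially in $d$ for the tensor basis, but only like $\sqrt d$ for a selected basis on a ball.

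The results concern one covariance function, fixed hyperparameters, and a fixed input region. Because $N$ grows slowly, lower-order terms will matter in practice, especially when $R/\ell$ is large. As a rough check, the domain-size experiment of Solin and Särkkä (2020, Sect. 6.1) has $N=4$, so that $L_*=2$ and $4N/\pi\approx5.1$. They report good accuracy with $m=5$ and $L$ between 2 and 3. The corresponding thresholds for the Matérn class are not addressed here.

## Appendix A: Proofs of the Threshold Theorems

Positive constants $C,c$ may depend on the fixed parameters and on $\epsilon$, and may change from line to line. Asymptotic inequalities are meant for large $n$ or $M$. We use $N^N=n^{1+o(1)}$, $C^N=n^{o(1)}$ and $\dim V_M\sim M^d/d!$. The Frobenius norm is $\|\cdot\|_F$.

The Dirichlet heat kernel satisfies $p^\Omega_t\le(4\pi t)^{-d/2}$. Therefore

$$\tilde k(x,x)\le(4\pi)^{d/2}p_1^\Omega(x,x)\le1,\qquad\sum_{\omega_j\le\omega}\phi_j(x)^2\le e\,p^\Omega_{1/\omega^2}(x,x)\le C\omega^d. \tag{6}$$

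### A.1 Auxiliary Lemmas

**Lemma 7.** *Let $0<\delta\le1$, $B_{r+\delta}\subset\Omega$ and $|x|\le r-\delta$. Under either model,*

$$\big(\mathbb E|f(x)-f_M(x)|^2\big)^{1/2}\le C\Big(\frac{1+r}\delta\Big)^{C}e^{(r^2-|x|^2)/4}\Big(\frac{|x|}r\Big)^M.$$

*Proof.* Write $x=|x|\theta$ with $|\theta|=1$, and put $F(z)=e^{z^2/4}f(z\theta)$. The Taylor polynomial of $F$ of degree $M$ is $e^{z^2/4}f_M(z\theta)$. By Cauchy's formula and a geometric sum, it suffices to show that $F$ is holomorphic near $|z|\le r$ and that

$$\mathbb E|F(z)|^2\le C\big((1+r)/\delta\big)^Ce^{|z|^2/2}. \tag{7}$$

Under the exact model the left side equals $e^{|z|^2/2}$.

For the approximation, put $\kappa=\kappa_j=(\omega_j^2+1)^{1/2}$. The function $u(y)=\phi_j(y_1,\dots,y_d)\cos y_{d+1}$ solves $(\nabla^2+\kappa^2)u=0$ in the ball of radius $r+\delta$ in $\mathbb R^{2d+1}$. In this odd dimension there is a fundamental solution $\Phi(\rho)=\rho^{1-2d}P(\kappa\rho)e^{\mathrm i\kappa\rho}$, with $P$ a fixed polynomial.

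Take a smooth cutoff $\chi$ that equals 1 for $|y|\le r+\delta/3$ and 0 for $|y|\ge r+2\delta/3$. Then $\chi u=\Phi*[\nabla^2,\chi]u$. The commutator is supported between these two radii. By the Caccioppoli inequality, its $L^1$ norm is at most $C((1+r)\kappa/\delta)^C\|\phi_j\|_{L^2(B_{r+\delta})}$.

For $y$ in this shell, decomposed along $\theta$, the squared distance to $z\theta$ is $\rho^2=(z-y_\parallel)^2+|y_\perp|^2$. Both zeros of this polynomial in $z$ have modulus $|y|$. So $\rho$ continues holomorphically to $|z|<|y|$, and $\delta/3\le|\rho|\le2r+1$ for $|z|\le r$. Also,

$$2(\operatorname{Im}\rho)^2=|\rho^2|-\operatorname{Re}\rho^2\le2\eta^2,\qquad\eta=|\operatorname{Im}z|.$$

Hence

$$|\phi_j(z\theta)|\le C\big((1+r)\kappa_j/\delta\big)^Ce^{\kappa_j\eta}\,\|\phi_j\|_{L^2(B_{r+\delta})}.$$

Now $S(\omega_j)e^{2\kappa_j\eta}=Ce^{\eta^2}e^{-(\kappa_j-\eta)^2}$. Summing over unit intervals of frequency, using (6) and $\eta\le r$, gives $\mathbb E|f(z\theta)|^2\le C((1+r)/\delta)^Ce^{\eta^2}$. Since $\operatorname{Re}(z^2)/2+\eta^2=|z|^2/2$, this proves (7). ∎

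**Lemma 8.** *Fix $0<\epsilon<1$, and suppose that $B_r\subset\Omega$ with $r^2=(2+\epsilon)M$. Then, for every $\mathcal J$ and every unit vector $h\in V_M$,*

$$\|G_M-P_M\Pi P_M\|_F\le e^{-cM}, \tag{8}$$

$$\|h\|^2_{L^2(\mathbb R^d\setminus\Omega)}+\sum_{\omega_j\ge r}\langle h,\phi_j\rangle^2\le e^{-cM}. \tag{9}$$

*Proof.* Put $M'=\lfloor(1+\epsilon/16)M\rfloor$ and $r_i^2=(2+i\epsilon/4)M$. Let $0\le\chi\le1$ be a smooth radial cutoff with bounded derivatives, equal to 1 on $B_{r_2}$ and supported in $B_{r_3}$.

*Extension of the eigenfunctions.* Let $\phi_j^*$ be the projection of $\phi_j|_{B_r}$ onto spherical harmonics of degree at most $M'$. (For $d=1$ these are the even and odd parts.) It has the same Taylor polynomial of degree $M'$ as $\phi_j$. Its component along a normalized harmonic $Y$ of degree $q$ is $\rho^qv(\rho)Y(\theta)$, where $v$ is regular at zero and

$$v''+(2q+d-1)v'/\rho+\omega_j^2v=0. \tag{10}$$

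These are Bessel functions, so $\phi_j^*$ extends to $\mathbb R^d$ as a superposition of plane waves of frequency $\omega_j$. For such a superposition $\langle g_x,\phi_j^*\rangle=\sqrt{S(\omega_j)}\,\phi_j^*(x)$. By (5),

$$\sqrt{S(\omega_j)}\,\xi_\alpha(\phi_j)=\langle h_\alpha,\phi_j^*\rangle,\qquad|\alpha|\le M'. \tag{11}$$

By (10), $v'^2+\omega_j^2v^2$ is nonincreasing. Bounding $\phi_j$ and its gradient at radius $r_1$ by interior elliptic estimates, we obtain

$$|\rho^qv(\rho)|\le M^C(1+\omega_j)^C\rho\,(\rho/r_1)^q\,\|\phi_j\|_{L^2(B_r)},\qquad\rho\ge r_1. \tag{12}$$

*Decay of the Hermite functions.* The space $V_{M'}$ has an orthonormal basis of eigenfunctions $U(\rho)Y(\theta)$ of $\mathcal H$, with degree $q\le M'$ and eigenvalue $E\le2M'+d$. They are bounded by $M^C$ and satisfy

$$U''+\frac{d-1}\rho U'=\Big(\rho^2-E+\frac{q(q+d-2)}{\rho^2}\Big)U.$$

For $\Psi=(r_1/\rho)^qe^{-b(\rho-r_1)}$, the corresponding left side is at most $[(q/\rho+b)^2+q/\rho^2]\Psi$. So $\Psi$ is a supersolution wherever

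$$b^2+2bq/\rho+(3-d)q/\rho^2\le\rho^2-E.$$

Since $r_1^2-E\ge\epsilon M/8-d$, this holds on $\rho\ge r_1$ for $b=c\sqrt M$ with $c$ small. The maximum principle gives

$$|U(\rho)|\le M^C(r_1/\rho)^qe^{-c\sqrt M(\rho-r_1)},\qquad\rho\ge r_1. \tag{13}$$

Thus unit vectors of $V_{M'}$ have norm at most $e^{-cM}$ outside $B_{r_2}$. Differentiation maps $V_{M'-1}$ to $V_{M'}$ with norm $\mathcal O(\sqrt M)$. Hence $\|[\nabla^2,\chi]h\|\le e^{-cM}\|h\|$ for $h\in V_{M'-1}$.

*Proof of (8).* Let $\mathcal E_j(h)=\langle h,\phi_j^*\rangle-\langle\chi h,\phi_j\rangle$. Because $\chi$ is radial, $\mathcal E_j(h)=\langle(1-\chi)h,\phi_j^*\rangle$ for $h\in V_{M'}$. The powers of $\rho/r_1$ in (12) and (13) cancel, so

$$|\mathcal E_j(h)|\le e^{-cM}(1+\omega_j)^C\|\phi_j\|_{L^2(B_r)}\|h\|.$$

For $h\in V_{M'-2}$, integration by parts gives

$$\omega_j^2\,\mathcal E_j(h)=\mathcal E_j(-\nabla^2h)+\langle[\nabla^2,\chi]h,\phi_j\rangle.$$

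Take a unit $h\in V_M$. For $\omega_j\ge1$, a bounded number of applications of this identity replaces $(1+\omega_j)^C$ by $(1+\omega_j)^{-d}$, at the cost of a factor $M^C$ and of the commutator terms. Sum the squares, using (6) for the main terms and Bessel's inequality for the commutators. The result is $\sum_j\mathcal E_j(h)^2\le e^{-cM}$. With (11) this gives $G_{\alpha\beta}=\langle\Pi h_\alpha,h_\beta\rangle+\mathcal O(e^{-cM})$, and (8) follows.

*Proof of (9).* The identity

$$\|\mathcal Hh\|^2=\|\nabla^2h\|^2+\||u|^2h\|^2+2\||u|\nabla h\|^2-2d\|h\|^2$$

shows that $\|\nabla^2h\|\le(2p+d+1)\|h\|$ on $V_p$. Let $\Pi_>$ project onto the eigenfunctions with $\omega_j\ge r$, and let $\eta_p\le1$ be the norm of $h\mapsto\Pi_>(\chi h)$ on $V_p$. Since $r^2\|\Pi_>(\chi h)\|\le\|\Pi_>\nabla^2(\chi h)\|$, we have

$$\eta_p\le\frac{2p+d+1}{r^2}\,\eta_{p+2}+e^{-cM}\le(1-c)\,\eta_{p+2}+e^{-cM},\qquad p\le M'-2.$$

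Iterating $\lfloor(M'-M)/2\rfloor$ times gives $\eta_M\le e^{-cM}$. Together with (13), this proves (9). ∎

**Lemma 9.** *Let $M=\lceil(1+\epsilon)N\rceil$ with $\epsilon>0$. If $L\ge\sqrt M+1$ and $\|G_M-I\|_F\to0$, then $D_n\to0$. The same holds uniformly over all choices of at most $2n$ inputs in $B_R$.*

*Proof.* Lemma 7 with $r=\sqrt M$ and $\delta=1$ gives, under either model,

$$\mathbb E|f(x)-f_M(x)|^2\le C^MM^{-M}=n^{-1-\epsilon+o(1)},\qquad x\in B_R.$$

Replacing $f$ by $f_M$ changes the law of $\mathbf y$ in total variation by at most

$$\frac1{2\sigma_{\mathrm n}}\,\mathbb E\Big(\sum_i|f(x_i)-f_M(x_i)|^2\Big)^{1/2}\to0.$$

After the replacement, the distance between the models is at most that between $\mathcal N(0,I)$ and $\mathcal N(0,G_M)$. This tends to zero by Pinsker's inequality. ∎

**Lemma 10.** *Let $M=\lfloor(1-\epsilon)N\rfloor$ with $0<\epsilon<1$, and let $\xi=(\xi_\alpha(f))_{|\alpha|\le M}$. There is a matrix $\mathbf W$, depending only on the inputs, such that $\mathbb E|\mathbf{Wy}-\xi|^2\le n^{-c}$ under both models. Along any subsequence on which $D_n$ is bounded away from 1,*

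$$G_M\succeq cI\qquad\text{and}\qquad\|G_M-I\|_F\le C.$$

*Proof.* Fix $0<\gamma\le1/2$ and put $M_1=\lceil\log n/\log(1/\gamma)\rceil\ge M$. Let $\mathcal Q=[-a,a]^d$ with $a=\gamma R/(2\sqrt d)$. Lemma 7 with $r=R/2$ and $\delta=\min(1,R/4)$ shows that $f-f_{M_1}$ has standard deviation at most $C/n$ on $\mathcal Q$.

Let $b_\alpha$ be the polynomial of degree at most $M_1$, set to zero outside $\mathcal Q$, such that $\int b_\alpha P$ is the coefficient of $x^\alpha$ in $P$ whenever $\deg P\le M_1$. Expansion in tensor Legendre polynomials gives $\|b_\alpha\|_\infty\le a^{-d-|\alpha|}C_d^{M_1}$, where $C_d$ depends only on $d$. Define

$$(\mathbf{Wy})_\alpha=\frac{\sqrt{2^{|\alpha|}\alpha!}}n\sum_{i:\,x_i\in\mathcal Q}y_i\,e^{|x_i|^2/4}\,\frac{b_\alpha(x_i)}{w(x_i)}.$$

Given $f$, this is an average of $n$ independent terms, with mean

$$\xi_\alpha+\sqrt{2^{|\alpha|}\alpha!}\int b_\alpha\,e^{|x|^2/4}(f-f_{M_1})\,\mathrm dx.$$

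Also $\mathbb E[y_i^2\mid x_i]\le1+\sigma_{\mathrm n}^2$ by (6). The root mean square error is therefore at most

$$C^M\sqrt{M!}\;C_d^{M_1}n^{-1/2}=n^{-\epsilon/2+o(1)}C_d^{M_1}.$$

Choosing $\gamma$ so small that $C_d^{M_1}\le n^{\epsilon/4}$ proves the first claim.

Now add independent $\mathcal N(0,\vartheta I)$ noise to $\mathbf{Wy}$, with $\vartheta=n^{-c/2}$. The two resulting laws are within $o(1)$ in total variation of $\mathcal N(0,(1+\vartheta)I)$ and $\mathcal N(0,G_M+\vartheta I)$. The Hellinger affinity of these Gaussians is at least one minus their distance. Hence the eigenvalues $\mu_i$ of $(G_M+\vartheta I)/(1+\vartheta)$ satisfy

$$\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\ge1-D_n-o(1)\ge c.$$

Each factor is at most 1, so all $\mu_i$ lie in a fixed compact subset of $(0,\infty)$. Taking logarithms then gives $\sum_i(\mu_i-1)^2\le C$. Since $\vartheta\to0$, the second claim follows. ∎

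### A.2 Proof of Theorem 1

Let $\mathbf e_p=(e_p(x_i))_{i\le n}$ and $\mathbf v_p=\mathbf Q^{-1/2}\mathbf e_p$. Because $\mathbf K=\sum_p\mathbf e_p\mathbf e_p^{\mathsf T}$, the map $(c_p)\mapsto\sum_pc_p\mathbf v_p$ is a contraction. We first show that it acts almost as a cutoff at degree $N$.

**Lemma 11.** *With probability tending to one, for all $p\ge0$,*

$$|\mathbf v_p|\le C\,2^{N-p},\qquad1-|\mathbf v_p|^2\le CN^2\,4^{p-N}.$$

*Proof.* Put $z=x/\sqrt2$, $a=R/(2\sqrt2)$ and $\rho_p=\sqrt n\,a^p/(\sigma_{\mathrm n}\sqrt{p!})$. The definition of $N$ gives $\rho_{N+1}<1\le\rho_N$. Since $\rho_{p+1}/\rho_p=a/\sqrt{p+1}$,

$$\min(1,\rho_p)\le C2^{N-p},\qquad\min(1,1/\rho_p)\le C2^{p-N}. \tag{14}$$

Let $t_0=1$ and $t_p(z)=2a^pT_p(z/2a)$ be the monic Chebyshev polynomials on $[-2a,2a]$. For $p\ge1$,

$$z^p=\sum_{i\le p/2}\binom pia^{2i}t_{p-2i},\qquad t_p=\sum_{i\le p/2}(-1)^i\frac p{p-i}\binom{p-i}ia^{2i}z^{p-2i}.$$

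Put $\hat e_p=e^{-z^2/2}t_p(z)/\sqrt{p!}$. We have $1\le p!(p-2i)!/((p-i)!)^2\le4^i$. So the coefficient of $\hat e_{p-2i}$ in $e_p$, and that of $e_{p-2i}$ in $\hat e_p$, are both bounded in modulus by $\gamma_i=2(2a^2)^i/i!$. Note that $\sum_i4^i\gamma_i<\infty$.

The contraction property and $|t_p|\le2a^p$ give $|\mathbf Q^{-1/2}\hat{\mathbf e}_p|\le C\min(1,\rho_p)$. By (14), $|\mathbf v_p|\le C\sum_i\gamma_i2^{N-p+2i}$, which is the first bound.

For the second bound, the matrix inversion lemma shows that $1-|\mathbf v_p|^2$ is the supremum of $c_p^2$ over functions $\varphi=\sum_jc_je_j$ with

$$\sum_jc_j^2+\sigma_{\mathrm n}^{-2}\sum_i\varphi(x_i)^2\le1.$$

On $[-R,R]$, the terms of such a $\varphi$ with $j>2N$ sum to at most $n^{-1+o(1)}$. The rest is $e^{-z^2/2}$ times a polynomial of degree at most $2N$. By Markov's polynomial inequality, the modulus of this polynomial exceeds half its maximum on an interval of length $c/N^2$. With probability tending to one, every such interval contains at least $c'n/N^2$ inputs. Thus $\sup_{[-R,R]}|\varphi|\le CN/\sqrt n$.

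Write $\varphi=\sum_j\hat c_j\hat e_j$. The change of basis gives $|\hat c_j|\le C$. The integral formula for the Chebyshev coefficients of $e^{z^2/2}\varphi$ gives $|\hat c_j|\le CN/\rho_j$. So $|\hat c_j|\le CN2^{j-N}$ by (14), and

$$|c_p|\le\sum_i\gamma_i|\hat c_{p+2i}|\le CN2^{p-N}.\qquad∎$$

We list the positive and the negative eigenvalues of a self-adjoint trace class operator separately, by decreasing modulus and padded with zeros. The $\ell^1$ distance between two such lists is at most the trace norm of the difference of the operators (Kato 1987).

Put $E=I-G$ and $M=N+\lceil\log^2N\rceil$. Let $E_M$ be the block of $E$ with indices at most $M$, and $E'$ the block with indices at most $N-\log^2N$.

**Lemma 12.** *The difference between $E_M$ and $E'$, padded with zeros, tends to zero in trace norm. The eigenvalues of $E_M$ converge in $\ell^1$ to the $\beta_i$, each repeated twice.*

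*Proof.* Here $\omega_j=\pi j/(2L)$ and $\phi_j(u)=L^{-1/2}\sin(\omega_j(u+L))$. Regard $\phi_j$ as a function on all of $\mathbb R$, so that (11) holds for every degree. Let $\varsigma_p=(-1)^{\lfloor p/2\rfloor}$. The Fourier transform of $h_p$ gives

$$\langle h_p,\phi_j\rangle=\pm\sqrt{2\pi/L}\;\varsigma_ph_p(\omega_j)\quad\text{if }j+p\text{ is odd},$$

with a sign depending only on $j$, and zero otherwise. So $E$ splits into an even and an odd block, and all its entries are $\mathcal O(N)$.

Put $\tau=\sqrt2N^{1/6}$. We use two classical facts (Szegő 1975, Theorems 8.22.9 and 8.91.3). First, $\|h_p\|_\infty\le C(p+1)^{-1/12}$. Second, locally uniformly in $u$,

$$2^{-1/4}p^{1/12}h_p\big(\sqrt{2p}+2^{-1/2}p^{-1/6}u\big)\to\operatorname{Ai}(u).$$

The first fact and the maximum principle for $h_p''=(u^2-2p-1)h_p$ give

$$|h_p(u)|\le C(p+1)^{-1/12}\exp\Big(-\tau\big(|u|-\sqrt{2p+1+\tau^2}\big)_+\Big). \tag{15}$$

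The method of images states that

$$\sum_{j\ge1}\phi_j(u)\phi_j(u')=\sum_{i\in\mathbb Z}\big[\delta(u-u'-4iL)-\delta(u+u'-(4i+2)L)\big].$$

By (15), only the identity and the reflections about $\pm L$ matter on $V_M$. For $p,p'\le M$ of equal parity we obtain

$$E_{pp'}=2\int h_p(u)h_{p'}(2L-u)\,\mathrm du+\varsigma_p\varsigma_{p'}\frac{2\pi}L\sum_{\substack{j>m\\ j+p\text{ odd}}}h_p(\omega_j)h_{p'}(\omega_j)+\mathcal O(e^{-cN^{2/3}}). \tag{16}$$

Fix a parity. List its indices $p\le M$ in decreasing order, and identify them with the normalized indicators of consecutive cells of length $2N^{-1/3}$ in $(0,\infty)$. Let $p(a)$ be the index of the cell containing $a$, so that $(N-p(a))/N^{1/3}=a+o(1)$ uniformly. Define

$$A_N(u,a)=2^{-1/4}N^{1/12}\,h_{p(a)}\big(\sqrt{2N}+u/\tau\big),$$

and set it to zero beyond the last cell. The Airy limit and (15) give

$$A_N(u,a)\to\operatorname{Ai}(u+a)\text{ locally uniformly},\qquad|A_N(u,a)|\le C(1+a)e^{-(u+a)_+}. \tag{17}$$

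Let $s_N=\tau(L-\sqrt{2N})\to s$. The first term of (16) becomes the operator with kernel

$$\int X_N(u,a)X_N(-u,b)\,\mathrm du,\qquad X_N(u,a)=e^{u/2}A_N(s_N+u,a).$$

By (17) and dominated convergence, $X_N$ converges in $L^2(\mathbb R\times(0,\infty))$. The operator therefore converges in trace norm, to the one with kernel

$$\int\operatorname{Ai}(s+a+u)\operatorname{Ai}(s+b-u)\,\mathrm du=2^{-1/3}\operatorname{Ai}\big(2^{-1/3}(2s+a+b)\big).$$

Call this limit $\mathcal B$. A dilation makes it unitarily equivalent to $\mathcal A_{2^{2/3}s}$.

Without its signs, the second term of (16) has kernel

$$\frac{\pi\tau}L\sum_jA_N(u_j,a)A_N(u_j,b),\qquad u_j=\tau(\omega_j-\sqrt{2N}).$$

The $u_j$ in this sum start at $t+o(1)$ and have spacing $\pi\tau/L\to0$. The operator is $Y_N^*Y_N$, where $Y_N(u,a)$ is the step function in $u$ with values $A_N(u_j,a)$. By (17), $Y_N\to1_{u>t}\operatorname{Ai}(u+a)$ in $L^2$. So the operator converges to $\mathcal A_t^2$ in trace norm.

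Each parity block is thus $\mathcal B+\Sigma_N\mathcal A_t^2\Sigma_N+o(1)$ in trace norm, where $\Sigma_N$ multiplies by alternating signs on consecutive cells. Passing to $E'$ removes cells in a shrinking neighborhood of zero. The associated projection commutes with $\Sigma_N$ and tends strongly to $I$, which proves the first claim.

For the second claim, approximate $\mathcal B$ and $\mathcal A_t^2$ in trace norm by finite parts of their spectral expansions. Since $\Sigma_N\to0$ weakly, the retained eigenvectors of $\mathcal B$ and of $\Sigma_N\mathcal A_t^2\Sigma_N$ are asymptotically orthonormal. The eigenvalues of each block therefore converge in $\ell^1$ to those of $\mathcal B\oplus\mathcal A_t^2$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 11. We have

$$\mathbf I-\mathbf Q^{-1/2}\tilde{\mathbf Q}\mathbf Q^{-1/2}=\sum_{p,p'}E_{pp'}\mathbf v_p\mathbf v_{p'}^{\mathsf T}. \tag{18}$$

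The terms with $\max(p,p')>M$ have total trace norm at most $CN^22^{-\log^2N}\to0$. By Lemma 12 and the contraction property, we may then replace $E_M$ by $E'$.

The Gram matrix of the $\mathbf v_p$ with $p\le N-\log^2N$ is at most $I$, and by Lemma 11 the trace of the difference tends to zero. These vectors thus define a map within $o(1)$ of an isometry. Hence the eigenvalues $\beta_{n,i}$ of (18) converge in $\ell^1$ to the $\beta_i$, each repeated twice. Their supremum stays below 1.

It follows that

$$\tfrac12\log\det(\mathbf Q^{-1}\tilde{\mathbf Q})=\tfrac12\sum_i\log(1-\beta_{n,i})\to\sum_i\log(1-\beta_i),$$

which is the first assertion. Given the inputs, under the exact model,

$$\tilde{\mathcal L}-\mathcal L=\tfrac12\sum_i\Big[\log(1-\beta_{n,i})+\frac{\beta_{n,i}}{1-\beta_{n,i}}Z_i^2\Big]$$

with independent standard Gaussians $Z_i$. Since $(Z_1^2+Z_2^2)/2$ is a unit exponential, this converges in distribution to $W$.

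The limit of $D_n$ now follows from (4). It is less than 1 because $W$ is finite. It is positive because some $\beta_i$ is positive, so that $W>0$ with positive probability. ∎

### A.3 Proof of Theorem 3

In case 1, choose $\epsilon$ so that $M=\lceil(1+\epsilon)N\rceil$ satisfies $(2+\epsilon)M<\min(L,\Lambda)^2$. Every omitted eigenfunction has frequency at least $\Lambda$. So (9) gives $\|(I-\Pi)P_M\|\le e^{-cM}$, and (8) gives $\|G_M-I\|_F\to0$. Lemma 9 then yields $D_n\to0$.

Case 2 follows from the next lemma.

**Lemma 13.** *Let $\mathcal J$ be arbitrary. Along any subsequence on which $D_n$ is bounded away from 1, $\liminf L/L_*\ge1$ and $\liminf\Lambda/\Lambda_*\ge1$.*

*Proof.* Fix a small $\epsilon>0$, and put $M=\lfloor(1-\epsilon)N\rfloor$ and $\varrho^2=2(1-2\epsilon)N$.

*The boundary.* Suppose that $L\le\varrho$ infinitely often. Let $z$ be a boundary point with $|z|=L$, and put $\delta=N^{-1/4}$, $r=L-\delta$ and $x=(L-2\delta)z/L$. Under the approximate model, Lemma 7 bounds the standard deviation of $f(x)-f_M(x)$ by

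$$N^C\exp\big(\delta r/2-M\delta/r\big)\le N^Ce^{-cN^{1/4}}.$$

By Lemma 10, the variance of $f_M(x)$ is at least $c\sum_{|\alpha|\le M}e_\alpha(x)^2$. This sum is the probability that a Poisson variable of mean $|x|^2/2$ is at most $M$, and it tends to one. Hence $\tilde k(x,x)\ge c$.

On the other hand, (6) and the semigroup property bound $\tilde k(x,x)$ by $C$ times the probability that Brownian motion from $x$ stays in $\Omega$ until time $1/2$. For $\rho\le\ell$, the Dirichlet heat kernel of $B_{2\rho}(z)$ at time $\rho^2$ is at least $c\rho^{-d}$ between points of $\overline{B_\rho(z)}$. By (2), a path started in that ball therefore leaves $\Omega$ before leaving $B_{2\rho}(z)$ with probability at least $c$.

Apply the strong Markov property at the dyadic radii between $2\delta$ and $\sqrt\delta$. With probability tending to one, the path leaves $\Omega$ before leaving $B_{\sqrt\delta}(z)$, and it leaves that ball before time $1/2$. So $\tilde k(x,x)\to0$, a contradiction. As $\epsilon$ is arbitrary, $\liminf L/L_*\ge1$.

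*The cutoff.* Lemma 8 now applies to $M$. Combined with Lemma 10, it gives, on $V_M$,

$$P_M\Pi P_M\succeq cI,\qquad\operatorname{Tr}P_M(I-\Pi)P_M\le C\sqrt{\dim V_M}=o(N^d). \tag{19}$$

Take a real $\zeta_0\in C_c^\infty(B_1)$ of unit $L^2$ norm, and put $\zeta(u)=N^{-d/8}\zeta_0(N^{-1/4}u)$. For $x,\omega\in\mathbb R^d$ define the wave packet

$$\psi_{x,\omega}(u)=e^{\mathrm i\omega\cdot u}\zeta(u-x).$$

It is supported in $\Omega$ when $|x|\le\varrho$. On $\mathcal D=\{|x|^2+|\omega|^2\le\varrho^2\}$ we have $\|(\mathcal H-|x|^2-|\omega|^2)\psi_{x,\omega}\|=\mathcal O(N^{3/4})$. Since $2M-\varrho^2\ge cN$,

$$\sup_{\mathcal D}\|(I-P_M)\psi_{x,\omega}\|\to0. \tag{20}$$

By (19), $\|\Pi\psi_{x,\omega}\|\ge c$ on $\mathcal D$.

Take $x=0$ and $|\omega|=\varrho$. Then $\|(\nabla^2+\varrho^2)\psi_{0,\omega}\|=\mathcal O(N^{1/4})$. If $\Lambda^2\le\varrho^2-\sqrt N$, expansion in the $\phi_j$ gives $\|\Pi\psi_{0,\omega}\|=\mathcal O(N^{-1/4})$, a contradiction. Letting $\epsilon\to0$ completes the proof. ∎

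### A.4 Proof of Theorem 6

For the lower bounds in (b)–(d) we work along a subsequence on which $D_n$ is bounded away from 1, with the notation of Lemma 13.

**Part (a).** By the proof of Lemma 9, the exact process truncated at degree $\lceil(1+\epsilon)N\rceil$ has $D_n\to0$. Its rank is $((1+\epsilon)^d+o(1))m_*$.

Conversely, let $M=\lfloor(1-\epsilon)N\rfloor$ and $m<\dim V_M$. Lemma 10 for the exact model gives $\mathbf{WQW}^{\mathsf T}-I\to0$ and $\mathbf{WW}^{\mathsf T}\to0$ in operator norm, in probability. Choose a unit null vector $\mathbf a$ of $\mathbf W\tilde{\mathbf K}\mathbf W^{\mathsf T}$. Given the inputs, $\mathbf a^{\mathsf T}\mathbf{Wy}$ is a centered Gaussian with variance $1+o(1)$ under the exact model and $o(1)$ under the approximation. Hence $D_n\to1$.

**Part (c).** By Weyl's law and scaling, the number of eigenfunctions of $B_L$ with frequency below $\Lambda$ is $(1+o(1))(2\pi)^{-d}\mathsf v_d^2(L\Lambda)^d$. At $L\Lambda=2N$ this is asymptotic to $m_*\,d!/\Gamma(d/2+1)^2$. Theorem 3 applied to a ball gives the upper bound. Lemma 13 and the domain monotonicity of Dirichlet eigenvalues give the lower bound.

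**Part (d).** Take a cube of half-side $(1+\epsilon)L_*$ and $m_i=\lceil(1+\epsilon)^2\,4N/\pi\rceil$. Every omitted frequency exceeds $(1+\epsilon)\Lambda_*$, so the proof of case 1 of Theorem 3 applies.

Conversely, let the box have sides $2L_i\ge2L$. Repeat the last paragraph of the proof of Lemma 13 with $\omega$ along the $i$th axis and with $\partial_i^2$ in place of $\nabla^2$. This gives $\pi m_i/(2L_i)\ge(1-o(1))\Lambda_*$, and so $m_i\ge(1-o(1))\,4N/\pi$.

**Part (b), lower bound.** Let $x_\perp$ and $x_\parallel$ be the components of $x$ orthogonal and parallel to $\omega$, and put

$$\mathcal C_\varrho=\{(x,\omega):|x|\le\varrho,\ |x_\perp|^2+|\omega|^2\le\varrho^2\}.$$

Fix $x_\perp$ and the direction of $\omega$. In the remaining variables $(x_\parallel,|\omega|)$, which carry the weight $|\omega|^{d-1}$, the sets $\mathcal C_\varrho$ and $\mathcal D$ describe a cylinder and its inscribed ball in $\mathbb R^{d+1}$. Therefore

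$$\frac{\operatorname{vol}\mathcal C_\varrho}{(2\pi)^d}=\frac{2\mathsf v_d}{\mathsf v_{d+1}}\,\frac{\operatorname{vol}\mathcal D}{(2\pi)^d}=\frac{2\mathsf v_d}{\mathsf v_{d+1}}\,\frac{(\varrho^2/2)^d}{d!}. \tag{21}$$

Let $H(x,\omega)=\|\Pi\psi_{x,\omega}\|^2\in[0,1]$. For a Hilbert–Schmidt operator $T$, Plancherel's theorem gives $\iint\|T\psi_{x,\omega}\|^2\,\mathrm dx\,\mathrm d\omega=(2\pi)^d\|T\|_F^2$. Apply this to $T=\Pi$ and to $T=(I-\Pi)P_M$, and use (19) and (20). We get

$$\iint H=(2\pi)^dm,\qquad\iint_{\mathcal D}(1-H)=o(N^d). \tag{22}$$

We next extend the second estimate from $\mathcal D$ to $\mathcal C_\varrho$. Direct differentiation gives

$$-\nabla^2\psi_{x,\omega}=|\omega|^2\psi_{x,\omega}+2\mathrm i\,\omega\cdot\nabla_x\psi_{x,\omega}-e^{\mathrm i\omega\cdot u}(\nabla^2\zeta)(u-x).$$

For $|x|\le\varrho$, the number $\langle\Pi\psi_{x,\omega},\nabla^2\psi_{x,\omega}\rangle$ is real, because $\Pi$ commutes with the Dirichlet Laplacian. Taking imaginary parts yields

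$$|\omega\cdot\nabla_xH|\le\|\nabla^2\zeta\|=\mathcal O(N^{-1/2}).$$

Fix $\eta>0$, and consider $(x_\perp,\omega)$ with $|\omega|\ge\eta\varrho$ and $|x_\perp|^2+|\omega|^2\le(1-\eta^2)\varrho^2$. On the chord of $B_\varrho$ through $x_\perp$ parallel to $\omega$, the function $H$ varies by $o(1)$. At least a fraction $\eta$ of this chord lies in $\mathcal D$. By (22), the integral of $1-H$ over the union of these chords is $o(N^d)$.

As $\eta\to0$, the relative volume of this union in $\mathcal C_\varrho$ tends to one. Hence $m\ge(2\pi)^{-d}\operatorname{vol}\mathcal C_\varrho-o(N^d)$. Using (21) and letting $\epsilon\to0$ proves the lower bound.

**Part (b), upper bound.** For $d=1$ this is part (c). For $d\ge2$, put $M=\lceil(1+\epsilon)N\rceil$, $L^2=(2+\epsilon)M$ and $\Omega=B_L$. The eigenfunctions are

$$\phi=\gamma\,\rho^{1-d/2}J_\nu(\omega\rho)\,Y(\theta),\qquad\nu=q+d/2-1,\quad J_\nu(\omega L)=0,$$

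where $Y$ has degree $q$ and $\gamma>0$ is a normalizing constant. By Lemma 8, keeping all those with $\omega\le L$ gives $\|G_M-I\|_F\le e^{-cM}$. From these we discard the ones with

$$\omega^2+q^2/\omega^2>(1+\epsilon)L^2.$$

Their number is at most $M^C$. By Lemma 9, it suffices to show that each contributes at most $e^{-cM}$ to $G_M$.

The positive zeros of $J_\nu$ exceed $\nu$, so $q/\omega<L$. A discarded eigenfunction therefore has $\omega^2>\epsilon L^2$ and $q>\epsilon L^2$. We have $J_\nu(\nu)\ge c\nu^{-1/3}$ and $|J_\nu'|\le1$ (Watson 1944), and hence

$$\gamma^{-2}\ge\omega^{-2}\int_0^\nu J_\nu(u)^2u\,\mathrm du\ge M^{-C}.$$

Use the basis $h=U(\rho)Y(\theta)$ of $V_M$ from Lemma 8. Only basis functions with the same $Y$ as $\phi$ contribute. These are eigenfunctions of the Fourier transform, so the Hankel transform formula gives $\langle h,\phi^*\rangle=\pm\gamma\,\omega^{d/2-1}U(\omega)$. The function $u=\rho^{(d-1)/2}U$ satisfies

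$$u''=\big(\rho^2+(\nu^2-\tfrac14)/\rho^2-E\big)u,\qquad E\le2M+d.$$

On $|\rho-\omega|\le c\omega$, the coefficient is at least $\epsilon M/2$ and $|u|\le M^C$. The maximum principle gives $|u(\omega)|\le e^{-cM}$. By (11), the contribution to $G_M$ is exponentially small. Thus $D_n\to0$.

It remains to count the retained eigenfunctions. By Sturm comparison, $J_\nu$ has

$$\frac1\pi\int_\nu^T\sqrt{1-\nu^2/u^2}\,\mathrm du+o(L^2)$$

zeros in $(0,T]$, uniformly for $\nu\le T\le L^2$. There are $(2+o(1))q^{d-2}/(d-2)!$ harmonics of degree $q$, and for each $q$ the retained frequencies are those in an interval. Summing over $q$ and substituting $q=b\omega$ gives

$$m=\frac2{\pi(d-2)!}\iint b^{d-2}\omega^{d-1}\sqrt{L^2-b^2}\;\mathrm db\,\mathrm d\omega+o(L^{2d}),$$

where the integral is over $0\le b,\omega\le L$ with $b^2+\omega^2\le(1+\epsilon)L^2$.

The areas of the unit spheres in $\mathbb R^d$ and $\mathbb R^{d-1}$ have product $2^d\pi^{d-1}/(d-2)!$. With $b=|x_\perp|$, the main term is therefore $(2\pi)^{-d}$ times the volume of a subset of $\mathcal C_{\sqrt{1+\epsilon}\,L}$. By (21),

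$$m\le\big(2\mathsf v_d/\mathsf v_{d+1}+\mathcal O(\epsilon)+o(1)\big)\,m_*.\qquad∎$$
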